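\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\title{The Limits of Product Priors in Strictly Semi-parametric Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\EE}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asspt}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\maketitle

\begin{abstract}
A signal $K_\theta f$ is observed in white noise of level $n^{-1/2}$, where $K_\theta$ is linear, $\theta$ is a scalar of interest and $f$ is a nuisance parameter. We construct operators for which no sequence of product priors satisfies the Bernstein-von Mises theorem at all points of a fixed compact set of parameters. The prior on $\theta$ has a fixed, continuous, positive density. The prior on $f$ is arbitrary and may depend on $n$ and on the operators. On this set the efficient information is bounded away from zero, an elementary estimator is efficient, and a dependent prior satisfies the theorem. The operators meet the regularity, entropy and stability assumptions of Magra and van der Vaart, but lack least favourable directions. For any $\lambda_n=o(\log n)$ the example can be arranged so that, at some fixed parameter, an interval of length $n^{-1/2}$ next to the true $\theta$ has posterior mass below $e^{-\lambda_n}$ with probability not tending to zero. The order $\log n$ is sharp: for twice continuously differentiable families that satisfy the entropy and stability assumptions, and $f$ in a given ball, some product prior gives this interval mass at least $n^{-6}$ and contracts at the rate $\sqrt{\log n/n}$ for $\theta$.
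\end{abstract}

\section{Introduction}

Let $H_1$ and $H_2$ be real separable Hilbert spaces, and let $K_\theta:H_1\to H_2$ be bounded linear operators indexed by a compact interval $\Theta$. We observe
\begin{equation}\label{eq:obs}
X^{(n)}=K_\theta f+\frac1{\sqrt n}\dot W,
\end{equation}
where $\dot W$ is Gaussian white noise on $H_2$, and wish to learn $\theta$ without knowing $f$. By a \emph{product prior} we mean a sequence $\Pi_n=\pi_\theta\times\pi_{f,n}$, in which $\pi_\theta$ is fixed and has a continuous positive density on $\Theta$, and the $\pi_{f,n}$ are arbitrary Borel probability measures on $H_1$.

Magra and van der Vaart \cite{MV} prove Bernstein-von Mises (BvM) theorems for the marginal posterior of $\theta$ when $\theta$ and $f$ are a priori independent. Their operators are smooth in $\theta$ and satisfy an entropy bound and two stability estimates. Besides conditions on contraction rates, they also require that a least favourable direction exists, and that the prior on $f$ hardly changes when it is shifted along an approximation of that direction. In an ill-posed problem the range of $K_\theta$ is not closed, and the direction may fail to exist although the efficient information is positive. One might expect that a sufficiently diffuse or sufficiently adaptive prior on $f$ makes up for this.

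We show that in general no prior on $f$ does. For each finite order of smoothness we construct operators that satisfy the regularity, entropy and stability assumptions of \cite{MV}, and for which every product prior fails the BvM theorem at some fixed parameter with positive information. The estimation problem itself is easy: $\theta$ is the polar angle of two coordinates of $K_\theta f$, and a prior that makes $\theta$ and $f$ dependent satisfies the theorem. The failure is therefore caused by prior independence. We also determine how large it can be, as measured by the posterior mass of an interval of length $n^{-1/2}$ next to the true value. The operators are built for the purpose, and the values of $\theta$ at which we locate the failure form a Lebesgue null set.

Sufficient conditions for semi-parametric BvM theorems go back to \cite{BK,Castillo1}, and were developed for inverse problems with an unknown operator in \cite{MVZ,MMV,MV}. The negative results that we know are of three kinds. The first exhibits a bias for particular priors, such as the Gaussian priors in \cite{Castillo2,Rosa}. The second applies to all procedures, because the information vanishes \cite{NP}. The third, which is closest to ours, is due to Robins and Ritov \cite{RR} and to Ritov, Bickel, Gamst and Kleijn \cite{RBGK}. Some of their arguments cover all priors, but then a single prior has to serve a whole family of sampling designs, functionals or stopping rules. In our result there is one experiment and one scalar of interest, and the prior on $f$ may be tailored to both. Dependent priors and reparametrisations are known to weaken the sufficient conditions for a BvM theorem \cite{YCD,Walker}. To our knowledge it has not been shown before that, with the prior on $\theta$ held fixed, they can be necessary.

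Section \ref{sec:main} contains the lower bound and the accompanying upper bound. The operators are constructed in Section \ref{sec:example}, and both bounds are proved in Section \ref{sec:proofs}.

\section{Main Results}\label{sec:main}

\subsection{Information, Regularity and Stability}

Write $P^n_{\theta,f}$ for the law of \eqref{eq:obs} and $P_0^n$ for the law of the noise alone. The likelihood is
\[
p_{\theta,f}=\frac{\mathrm dP^n_{\theta,f}}{\mathrm dP^n_0}
=\exp\Bigl(n\ip{X^{(n)}}{K_\theta f}-\frac n2\|K_\theta f\|^2\Bigr).
\]
Let $\dot K_\theta$ be the derivative in $\theta$, and let $Q_\theta$ be the orthogonal projection onto $(K_\theta H_1)^\perp$. The efficient information is
\[
\tilde i_{\theta,f}=\inf_{\gamma\in H_1}\|\dot K_\theta f-K_\theta\gamma\|^2=\|Q_\theta\dot K_\theta f\|^2 .
\]
A \emph{least favourable direction} is an element $\gamma$ that attains the infimum. If $\tilde i_{\theta_0,f_0}>0$, we say that the BvM theorem holds at $(\theta_0,f_0)$ when
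\begin{equation}\label{eq:bvm}
\Bigl\|\Pi_n\bigl(\sqrt n(\theta-\theta_0)\in\cdot\mid X^{(n)}\bigr)-N\bigl(\Delta,\tilde i_{\theta_0,f_0}^{-1}\bigr)\Bigr\|_{\rm TV}\to0
\end{equation}
in $P^n_{\theta_0,f_0}$-probability, where $\Delta=\tilde i_{\theta_0,f_0}^{-1}\ip{\dot W}{Q_{\theta_0}\dot K_{\theta_0}f_0}$.

\begin{asspt}[Regularity of order $r\ge2$]\label{ass:reg}
There is a normed space $S$, continuously embedded in $H_2$, whose unit ball $S_1$ has covering numbers satisfying
\[
\int_0^1\sqrt{\log N(\epsilon,S_1,\|\cdot\|_{H_2})}\dd\epsilon<\infty,
\]
and $\theta\mapsto K_\theta$ is $r$ times continuously differentiable as a map into the space $L(H_1,S)$ of bounded operators.
\end{asspt}

\begin{defn}\label{def:stable}
A pair $(\theta_0,f_0)$ is \emph{stable} if $\theta_0$ is interior to $\Theta$, $\tilde i_{\theta_0,f_0}>0$, and for every $M$ there are $C,\eta>0$ such that, for all $\theta\in\Theta$ and $\|f\|\le M$,
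\begin{enumerate}[label=(\roman*)]
\item $|\theta-\theta_0|+\|K_{\theta_0}(f-f_0)\|\le C\|K_\theta f-K_{\theta_0}f_0\|$,
\item $\|\dot K_{\theta_0}(f-f_0)\|\le C\|K_{\theta_0}(f-f_0)\|^\eta$.
\end{enumerate}
\end{defn}

Assumption \ref{ass:reg} and stability imply the entropy condition and Assumptions 2.1 and 3.1 of \cite{MV}, with the spaces $H$, $\mathcal R$ and $T$ of that paper all equal to $H_1$.

\subsection{A Lower Bound for All Product Priors}

Consider the interval
\[
J_n(\theta_0)=\bigl[\theta_0+1/\sqrt n,\ \theta_0+2/\sqrt n\bigr].
\]
Under \eqref{eq:bvm} its posterior mass is bounded away from zero in probability. This remains true if $\Delta$ is replaced by any tight sequence, the variance by any positive constant, and total variation by the bounded Lipschitz metric. The next theorem excludes all these variants.

\begin{thm}\label{thm:lower}
Let $r\ge2$ be an integer, and let $\lambda_n\to\infty$ with $\lambda_n=o(\log n)$. There exist injective operators $K_\theta$, $\theta\in\Theta=[-1,1]$, and a compact set $\TT\subset(-1,1)\times H_1$ with the following properties.
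\begin{enumerate}[label=(\alph*)]
\item Assumption \ref{ass:reg} holds with order $r$. Every pair with $|\theta_0|<1$ and positive information is stable, and $\tilde i_{\theta_0,f_0}\ge1/4$ on $\TT$.
\item There is an estimator with $\sqrt n(\hat\theta_n-\theta_0)=\Delta+o_P(1)$ at every stable pair. For every $\pi_\theta$ there is a sequence of priors on $\Theta\times H_1$ with marginal $\pi_\theta$ for which the BvM theorem holds at every stable pair.
\item For every product prior there is a pair $(\theta_0,f_0)\in\TT$ such that
\[
\limsup_{n\to\infty}P^n_{\theta_0,f_0}\Bigl(\Pi_n\bigl(\theta\in J_n(\theta_0)\mid X^{(n)}\bigr)<e^{-\lambda_n}\Bigr)>0 .
\]
In particular, the BvM theorem fails at $(\theta_0,f_0)$.
\end{enumerate}
\end{thm}

The pair in (c) does not depend on $n$. Nothing is assumed about the support or the tails of $\pi_{f,n}$, or about posterior consistency. The result thus covers Gaussian, heavy-tailed, sparse and hierarchical priors alike. For comparison, a normal posterior with the efficient variance gives $J_n(\theta_0)$ mass $e^{-\lambda_n}$ when its centre is off by a multiple of $\sqrt{\lambda_n}$ standard deviations.

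\subsection{An Upper Bound}

The condition $\lambda_n=o(\log n)$ cannot be replaced by $\lambda_n=O(\log n)$, even among priors whose posterior has to contract at almost the parametric rate.

\begin{thm}\label{thm:upper}
Let Assumption \ref{ass:reg} hold with $r=2$, and fix $\pi_\theta$ and $M>0$. There are finitely supported measures $\pi_{f,n}$ such that, at every stable pair with $\|f_0\|\le M$,
\[
P^n_{\theta_0,f_0}\Bigl(\Pi_n\bigl(\theta\in J_n(\theta_0)\mid X^{(n)}\bigr)\ge n^{-6}\Bigr)\to1,
\]
and, in $P^n_{\theta_0,f_0}$-probability,
\[
\Pi_n\Bigl(|\theta-\theta_0|>10\sqrt{\log n/(n\,\tilde i_{\theta_0,f_0})}\Bigm|X^{(n)}\Bigr)\to0 .
\]
\end{thm}

No least favourable direction is needed here. The prior is the solution of a minimisation problem and is not meant for computation. The two theorems match in the logarithm of the posterior mass. We do not claim that the contraction rate is optimal.

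\begin{rem}
Least favourable directions can also be absent in natural problems. Take the periodic deconvolution model $K_\theta f=g*f(\cdot-\theta)$ under the constraint $\int_{-1/2}^{1/2}tf(t)\dd t=0$, which is Model 2 of \cite{MV}. There the Fourier coefficients of $g$ satisfy $j|g_j|\to0$. For $f$ in the periodic Sobolev space of order one we have $\dot K_\theta f=-K_\theta f'$. With $c=\int_{-1/2}^{1/2}tf'(t)\dd t$, the functions
\[
\gamma_j=-f'+(-1)^{j+1}2\pi jc\,\sin(2\pi j\,\cdot)
\]
satisfy the constraint, and $\|\dot K_\theta f-K_\theta\gamma_j\|\lesssim j|g_j|\to0$. The infimum is not attained if $c\neq0$ and $K_\theta$ is injective. The computation also shows that the efficient information in this model is zero, rather than the value given in Lemma 4.1 of \cite{MV}. So there the difficulty affects all procedures, unlike in Theorem \ref{thm:lower}.
\end{rem}

\section{The Example}\label{sec:example}

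\subsection{Construction of the Operators}

The signal consists of one well observed coordinate and a sequence of blocks. At a sample size $n_k$, the $k$th block is a normal means problem with a single spike, which is too low to be detected. Near some values of $\theta$, changing $\theta$ translates one coordinate of this block, and every coordinate occurs in this way. The posterior must then follow the spike wherever it is. Near another value, changing $\theta$ dilates the block, and the posterior must shrink the block strongly towards zero. The operator $K_\theta^*K_\theta$ is the same at all these values, so a product prior has to meet both demands with one and the same posterior for $f$. We will show that it cannot.

\paragraph{Constants.} Put $\delta_k=2^{-k/2}$ and $w_1=1/4$. Given $w_k$, choose an even integer $D_k$ and set
\[
\sigma_k=D_k^{-r-1},\qquad \kappa_k=D_k^{-4/5},\qquad
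n_k=\Bigl\lceil\frac{\log D_k}{100\,\sigma_k^2\delta_k^2}\Bigr\rceil,\qquad w_{k+1}=\frac1{n_k}.
\]
We take $D_k$ so large that
\begin{equation}\label{eq:growth}
\log D_k\ge100\,r\,2^k/w_k,\qquad \lambda_{n_k}\le4^{-k}\log D_k .
\end{equation}
The first inequality implies $\log n_k\asymp\log D_k$, so the second can be met because $\lambda_n=o(\log n)$. Note that $n_k\ge D_k^{2r+2}$, that $w_k^{-r}\le D_k^{1/100}$, and that $2^k$ and $n_{k-1}$ are at most $\log D_k$.

\paragraph{Spaces.} Let $E_k$ be a Euclidean space of dimension $D_k$ with orthonormal basis $\EE_k$, and let
\[
H_1=\RR e_0\oplus\bigoplus_{k\ge1}E_k,\qquad H_2=\RR e_*\oplus H_1,
\]
with unit vectors $e_0,e_*$. Fix $v_k\in\EE_k$ and define the unit vector $v=\sum_k\delta_kv_k$. Let $U_\phi$ be the rotation of $H_2$ by the angle $\phi$ from $e_0$ towards $e_*$, and $R_\phi$ the rotation by $\phi$ from $e_0$ towards $v$. Each is the identity on the orthogonal complement of its plane. Let $\vartheta$ be a smooth function with $\vartheta(\theta)=0$ for $\theta\le1/4$ and $\vartheta(\theta)=\theta$ for $\theta\ge1/2$.

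\paragraph{Dilations.} Fix a smooth function $b$, supported in $[-1/8,1/8]$, with $0\le b(x)/x\le1$ and with $b(x)=x$ for $|x|\le1/16$. Identify $E_k$ with $\mathbb C^{D_k/2}$, so that complex scalars act on it. Define
\[
s_0(\theta)=1+b(\theta+1/2),\qquad
s_k(\theta)=\sigma_k+\kappa_kw_k\,b(\theta/w_k)+i\beta_k(\theta).
\]
The real part of $s_k$ can vanish only on $[-w_k/8,-\sigma_k/\kappa_k]$. We let $\beta_k$ be a smooth real function that is positive on this interval, is supported in $[-w_k/4,-\sigma_k/(2\kappa_k)]$, and has $C^r$-norm at most $\sigma_k$. Its only role is to keep $s_k$ from vanishing. Let $\Sigma_\theta$ multiply $e_0$ by $s_0(\theta)$ and $E_k$ by $s_k(\theta)$. We abbreviate $\Sigma=\Sigma_0$, which fixes $e_0$ and multiplies $E_k$ by $\sigma_k$.

\paragraph{Rotations within the blocks.} We define closed intervals of length $w_k$, called windows of level $k$, and orthogonal maps $V_k(\theta)$ of $E_k$. The only window of level one is $[1/2,3/4]$. Split each window of level $k$ into $2D_k$ equal cells, labelled by the vectors $p\in\pm\EE_k$. The windows of level $k+1$ are the intervals of length $w_{k+1}$ concentric with these cells. Each lies in the middle third of its cell.

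On a cell labelled $p$, let $V_k(\theta)$ be a rotation in a fixed plane containing $p$ and $v_k$. Its angle is a rescaled copy of a fixed smooth bump function, chosen so that $V_k(\theta)=I$ near the ends of the cell, while $V_k(\theta)$ is constant with $V_k(\theta)p=v_k$ on the middle third. Outside the windows of level $k$ put $V_k(\theta)=I$. Then $\|V_k\|_{C^r}\lesssim(D_k/w_k)^r$. Let $V_\theta$ fix $e_0$ and $e_*$ and act as $V_k(\theta)$ on $E_k$.

\paragraph{The model.} Set
\begin{equation}\label{eq:K}
K_\theta=U_\theta G_\theta,\qquad G_\theta=R_{\vartheta(\theta)}V_\theta\Sigma_\theta:H_1\to H_1 .
\end{equation}
A sequence $p=(p_k)$ with $p_k\in\pm\EE_k$ selects nested cells, which shrink to a point $\theta(p)$. These points form a Cantor set $\mathcal C$. For $\omega=(\omega_k)\in\Omega=\prod_k\EE_k$ put $f_\omega=e_0+\sum_k\delta_k\omega_k$. The compact set of Theorem \ref{thm:lower} is
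\[
\TT=\bigl(\{-1/2,0\}\cup\mathcal C\bigr)\times\{f_\omega:\omega\in\Omega\}.
\]

\subsection{Regularity and Stability}

\begin{prop}\label{prop:reg}
The operators \eqref{eq:K} are injective, satisfy $\tilde i_{\theta,f}=\ip{G_\theta f}{e_0}^2$, and have property (a) of Theorem \ref{thm:lower}.
\end{prop}

\begin{proof}
Since $V_k(\theta)=I$ wherever $s_k(\theta)\ne\sigma_k$,
\begin{equation}\label{eq:Cr}
\|s_kV_k\|_{C^r}\lesssim\sigma_k(D_k/w_k)^r+\kappa_kw_k^{1-r}\lesssim D_k^{-3/4}.
\end{equation}
Let $S'\subset H_2$ have square norm $x_*^2+x_0^2+\sum_kD_k^{4/3}\|x_k\|^2$, where $x_k$ is the component in $E_k$. Its unit ball is an ellipsoid whose $j$th semi-axis is $O(j^{-2/3})$, and so has entropy $O(\epsilon^{-3/2})$. The same bound holds for $S=S'\oplus\RR v$, so the entropy integral is finite. By \eqref{eq:Cr} and $\sum_kD_k^{2/3-3/4}<\infty$, the map $\theta\mapsto V_\theta\Sigma_\theta$ is $C^r$ into $L(H_1,S')$. The operators $U_\phi-I$ and $R_\phi-I$ are smooth in $\phi$ and have range in the span of $e_*,e_0,v$. This proves Assumption \ref{ass:reg}.

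No $s_k$ vanishes, so $G_\theta$ is injective with dense range in $H_1$. Hence $(K_\theta H_1)^\perp$ is spanned by $U_\theta e_*$, and
\[
Q_\theta\dot K_\theta f=\ip{G_\theta f}{e_0}\,U_\theta e_*.
\]
This gives the information. On $\TT$ we have $\ip{G_\theta f}{e_0}\ge\cos(3/4)-\sigma_1\ge1/2$.

Suppose that $\tilde i_{\theta_0,f_0}>0$. As $|\theta-\theta_0|\le2<\pi$,
\[
\|K_\theta f-K_{\theta_0}f_0\|\ge|\ip{K_{\theta_0}f_0}{U_\theta e_*}|
=\tilde i_{\theta_0,f_0}^{1/2}\,|\sin(\theta-\theta_0)|\gtrsim|\theta-\theta_0|.
\]
Together with the Lipschitz continuity of $\theta\mapsto K_\theta$, this gives (i) of Definition \ref{def:stable}. For fixed $\theta_0$ we have $s_k(\theta_0)=\sigma_k$ for all but finitely many $k$, so $\|K_{\theta_0}h\|\asymp\|\Sigma h\|$. With $\eta=3/(4r+4)$, the bound \eqref{eq:Cr} and H\"older's inequality give
\[
\|\dot K_{\theta_0}h\|\lesssim\|\Sigma^\eta h\|\le\|\Sigma h\|^\eta\|h\|^{1-\eta},
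\]
which is (ii).
\end{proof}

The example does not rely on slow nonparametric rates. For fixed $\theta_0$ the singular values of $K_{\theta_0}$ are $O(j^{-r-1})$. The corresponding entropy rate $\epsilon_n=n^{-(r+1)/(2r+3)}$ and $\xi_n=\epsilon_n^\eta$ satisfy the relation $n\epsilon_n^2\xi_n^2\to0$ that is used in \cite{MV}. What is missing is a least favourable direction. Its component in $E_k$ would have to be $\kappa_k\delta_k\omega_k/\sigma_k$ at $(0,f_\omega)$, and $\delta_kp_k/\sigma_k$ at $(\theta(p),f_\omega)$. Neither sequence is square summable.

\subsection{Efficient Inference with a Dependent Prior}

\begin{prop}\label{prop:eff}
The operators \eqref{eq:K} have property (b) of Theorem \ref{thm:lower}.
\end{prop}

\begin{proof}
The coordinates $(X_0,X_*)$ of $X^{(n)}$ along $e_0$ and $e_*$ have mean $g_0(\cos\theta,\sin\theta)$, where $g_0=\ip{G_\theta f}{e_0}$. By the delta method, $\hat\theta_n=\arctan(X_*/X_0)$ has the stated expansion whenever $g_0\ne0$.

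Let $g$ be a Gaussian element of $H_1$ with independent coordinates and $g_0\sim N(0,1)$, independent of $\theta\sim\pi_\theta$. In the auxiliary model with mean $U_\theta g$, the marginal posterior of $\theta$ depends on $(X_0,X_*)$ only. These two coordinates form a smooth model with parameter $(\theta,g_0)$. At $g_0\ne0$ it has the nonsingular information matrix $\mathrm{diag}(g_0^2,1)$, and the parameter is a continuous function of the mean. The parametric BvM theorem \cite[Theorem 10.1]{vdV} therefore shows that the auxiliary posterior satisfies \eqref{eq:bvm} at every stable pair.

Now give $(\theta,f)$ the law of $\bigl(\theta,(G_\theta^*G_\theta+N^{-1}I)^{-1}G_\theta^*g\bigr)$. Since $G_\theta$ has dense range, $K_\theta f\to U_\theta g$ as $N\to\infty$. For fixed $n$, the joint law of $(\theta,X^{(n)})$ thus converges in total variation to its law in the auxiliary model. Choose $N=N_n$ so that the two marginal posteriors are within $1/n$ in total variation, outside an event of $P_0^n$-probability at most $e^{-n^2}$. By the Cauchy-Schwarz inequality this event has $P^n_{\theta_0,f_0}$-probability at most $\exp(n\|K_{\theta_0}f_0\|^2/2-n^2/2)\to0$.
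\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:lower}}

Only (c) remains. Suppose that it is false for some product prior, so that
\begin{equation}\label{eq:H}
P^n_{\theta_0,f_0}\Bigl(\Pi_n\bigl(\theta\in J_n(\theta_0)\mid X^{(n)}\bigr)\ge e^{-\lambda_n}\Bigr)\to1
\quad\text{for every }(\theta_0,f_0)\in\TT .
\end{equation}
We work along $n=n_k$ with $k\to\infty$, and write $D=D_k$, $\lambda=\lambda_{n_k}$ and $\rho=\sqrt n\,\sigma_k\delta_k$. By construction and \eqref{eq:growth},
\begin{equation}\label{eq:rho}
\rho^2=\tfrac1{100}\log D+o(1),\qquad \lambda/\delta_k^2=o(\rho^2).
\end{equation}

\subsubsection*{Reduction to a single posterior}

Fix $\omega\in\Omega$. Let $\pi$ be the law of $\zeta=\sqrt n\,\Sigma f$ under $\pi_{f,n}$. Let $W$ be white noise on $H_1$, let $Z$ be an independent standard normal variable, and put
\[
y=\sqrt n\,\Sigma f_\omega+W,\qquad x=y+Ze_*,\qquad
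\mathrm d\Pi_y(\zeta)\propto e^{\ip y\zeta-\|\zeta\|^2/2}\dd\pi(\zeta).
\]
We write $\Pi_yF$ for $\int F\dd\Pi_y$, and $d=y-\zeta$ for the residual. A subscript $0$ denotes the coordinate along $e_0$, and a subscript $l\ge1$ the component in $E_l$. Thus $y_0=\sqrt n+W_0$ and $y_k=\rho\,\omega_k+W_k$. We also set $a=\zeta_0/\sqrt n$ and $u=t/\sqrt n$.

Stochastic order symbols for functions of $(x,\zeta)$ refer to the joint law of $x$ and a draw $\zeta$ from $\Pi_y$. The letters $B$ and $\eps$ denote nonnegative functions of $x$ alone, of order $O_P(1)$ and $o_P(1)$ respectively. They do not depend on $\zeta$ or $t$, and may change from line to line.

For each $\theta_0\in\{-1/2,0\}\cup\mathcal C$ we will give a set $T\supset\{1\le|t|\le6\}$, an orthogonal operator $O$ on $H_2$ and operators $M_t$ such that, for large $k$,
\begin{equation}\label{eq:rep}
\sqrt n\,K_{\theta_0+u}f=OM_t\zeta\quad(t\in T,\ f\in H_1),\qquad
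\sqrt n\,\|K_{\theta_0}f_\omega-O\Sigma f_\omega\|\to0 .
\end{equation}
By the second relation, the law of $\sqrt n\,O^*X^{(n)}$ under $P^n_{\theta_0,f_\omega}$ is within $o(1)$ of the law of $x$ in total variation. Define
\[
\ell_t=\ip x{M_t\zeta-\zeta}-\tfrac12\|M_t\zeta\|^2+\tfrac12\|\zeta\|^2 .
\]
On $T$, the posterior density of $\sqrt n(\theta-\theta_0)$ is proportional to $\Pi_ye^{\ell_t}$ times the prior density, which is bounded above and below. Hence \eqref{eq:H} implies that, with probability tending to one,
\begin{equation}\label{eq:I}
I:=\int_T\Pi_ye^{\ell_t}\dd t\lesssim e^\lambda\int_1^2\Pi_ye^{\ell_t}\dd t .
\end{equation}
Here $0<I<\infty$ almost surely, since $I$ is a ratio of integrated likelihoods.

Inequality \eqref{eq:I} only compares values $t\ne0$ with each other. The next lemma turns it into information on $\Pi_y$, which corresponds to $t=0$. Call a sequence of functions $\Xi(x,\zeta)\ge0$ \emph{tame} if $\log\Pi_ye^{s\Xi}=O_P(\lambda)$ for every fixed $s>0$. Sums of tame sequences are tame, by the Cauchy-Schwarz inequality. If $\Xi$ is tame, then so is $B(1+\Xi)$, by monotonicity in $s$.

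\begin{lemma}\label{lem:tame}
\begin{enumerate}[label=(\roman*)]
\item Let $\xi$ be a bounded deterministic sequence in $H_1$. If $\ip d\xi=O_P(\lambda)$, then $|\ip d\xi|$ is tame.
\item Assume \eqref{eq:I}. Suppose that, for some $A=A(x,\zeta)$ and some tame $\Xi$,
\[
|\ell_t-tA|\le\eps|A|+\Xi\qquad\text{for all }\zeta\text{ and }1\le|t|\le6 .
\]
Then $\log\Pi_ye^{3|A|}=O_P(\lambda)$, and a draw from $\Pi_y$ satisfies
\begin{equation}\label{eq:draw}
A=O_P(\lambda),\qquad \int_Te^{\ell_t}\dd t\le e^{O_P(\lambda)} .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $s\in\RR$. The measure $\Pi_{y+s\xi}$ is the exponential tilt of $\Pi_y$ by $s\ip\zeta\xi$, so
\[
\Pi_ye^{-s\ip{y-\zeta}\xi}=1\big/\Pi_{y+s\xi}e^{s\ip{y-\zeta}\xi}.
\]
The laws of $y+s\xi$ and $y$ are mutually contiguous. Hence the median of $|\ip{y-\zeta}\xi|$ under $\Pi_{y+s\xi}$ is $O_P(\lambda)$, and the denominator is at least $e^{-O_P(\lambda)}$. Apply this with both signs of $s$.

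(ii) We may work on the event $\eps\le1/2$. Integration over those $t$ with $5\le|t|\le6$ and $tA\ge0$ gives $\Pi_ye^{9|A|/2-\Xi}\le I$. By H\"older's inequality,
\[
\Pi_ye^{3|A|}\le I^{2/3}\bigl(\Pi_ye^{2\Xi}\bigr)^{1/3}=I^{2/3}e^{O_P(\lambda)} .
\]
For $t\in[1,2]$ we have $\ell_t\le5|A|/2+\Xi$, and therefore
\[
\Pi_ye^{\ell_t}\le\bigl(\Pi_ye^{3|A|}\bigr)^{5/6}\bigl(\Pi_ye^{6\Xi}\bigr)^{1/6}\le I^{5/9}e^{O_P(\lambda)} .
\]
Inserting this in \eqref{eq:I} yields $I\le e^{O_P(\lambda)}$, and then $\Pi_ye^{3|A|}\le e^{O_P(\lambda)}$. Markov's inequality gives \eqref{eq:draw}.
\end{proof}

The second lemma describes what is implied by insensitivity to a small dilation. It rests on Mehler's formula, by which contracting a prior applies the Ornstein-Uhlenbeck semigroup to the marginal likelihood.

\begin{lemma}\label{lem:OU}
Let $Y\sim N(0,I_D)$, and let $\mu$ be an independent random measure on $\RR^D$ such that $L(z)=\int e^{\ip zh}\dd\mu(h)\in(0,\infty)$ for all $z$. Put $\mathrm d\mu_z(h)=e^{\ip zh}\dd\mu(h)/L(z)$, and let $c\in(0,1)$ and $\lambda\ge1$. All these objects may depend on $k$. If
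\begin{equation}\label{eq:OUhyp}
\log\mu_Y\exp\bigl(c\|h\|^2-c\ip Yh\bigr)\le O_P(\lambda),
\end{equation}
then $\mu_Y\|h\|^2=O_P\bigl(\lambda\sqrt{D/c}+\lambda/c\bigr)$.
\end{lemma}

\begin{proof}
Let $\tau^2=2c-c^2\in[c,2c]$ and $Y'=(1-c)Y+\tau N$, with $N\sim N(0,I_D)$ independent of $(Y,\mu)$. Then
\[
\mathbb E\bigl[L(Y')/L(Y)\mid Y,\mu\bigr]=\mu_Y\exp\bigl(\tfrac12\tau^2\|h\|^2-c\ip Yh\bigr)\le e^{O_P(\lambda)} .
\]
By Markov's inequality, $L(Y')/L(Y)\le e^{O_P(\lambda)}$. The pair $(Y,Y')$ is exchangeable, so also $L(Y)/L(Y')\le e^{O_P(\lambda)}$.

Put $\alpha=\sqrt{c/D}$. The Kullback-Leibler divergence of the law of $(Y,(1+\alpha)Y')$ from the law of $(Y,Y')$ equals
\[
\frac{\alpha^2(1-c)^2D}{2\tau^2}+\frac D2\bigl((1+\alpha)^2-1-2\log(1+\alpha)\bigr)\le\frac12+c .
\]
The first law is therefore contiguous to the second, and $L((1+\alpha)Y')/L(Y)\le e^{O_P(\lambda)}$. With Jensen's inequality we obtain
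\[
\alpha\,\mu_{Y'}\ip{Y'}h\le\log\frac{L((1+\alpha)Y')}{L(Y')}\le O_P(\lambda).
\]
The same bound holds with $Y$ in place of $Y'$. Jensen's inequality applied to \eqref{eq:OUhyp} gives $\mu_Y\|h\|^2\le\mu_Y\ip Yh+O_P(\lambda/c)$, and the lemma follows.
\end{proof}

\subsubsection*{Step 1: the point $\theta_0=-1/2$}

Here \eqref{eq:rep} holds with $T=\{1\le|t|\le n^{1/4}\}$, $O=U_{\theta_0}$ and $M_t\zeta=U_u(\zeta+u\zeta_0e_0)$. Put
\[
q_t=\sqrt n\,\bigl(y_0(\cos u-1)+Z\sin u\bigr),
\]
so that $|q_t|\le Bt^2$ on $T$. With $A=a\,d_0$, a direct calculation gives $\ell_t=tA-t^2a^2/2+(1+u)aq_t$. Hence
\begin{equation}\label{eq:step1}
|\ell_t-tA|\le Bt^2(|a|+a^2),\qquad t\in T.
\end{equation}
From $a^2=(ay_0-A)/\sqrt n$ we get $a^2\le y_0^2/n+2|A|/\sqrt n$. So Lemma \ref{lem:tame}(ii) applies with $\Xi=B$.

On the event $|a|\le n^{-1/4}$, the bound \eqref{eq:step1} shows that $\ell_t\ge-2B$ for all $1\le|t|\le n^{1/8}$ with $tA\ge0$. The integral in \eqref{eq:draw} is then at least $(n^{1/8}-1)e^{-2B}$. As $\lambda=o(\log n)$, the probability of this event tends to zero. On its complement $|d_0|\le n^{1/4}|A|=o_P(\sqrt n)$, and hence $a=(y_0-d_0)/\sqrt n\to1$ in probability.

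Now restrict the integral in \eqref{eq:draw} to
\begin{equation}\label{eq:window}
\sqrt\lambda\le|t|\le\sqrt\lambda+1,\qquad tA\ge0 .
\end{equation}
By \eqref{eq:step1} this gives $\sqrt\lambda\,|A|=O_P(\lambda)$. Using also Lemma \ref{lem:tame}(i), we conclude that
\begin{equation}\label{eq:d0}
d_0=O_P(\sqrt\lambda),\qquad |d_0|\text{ is tame}.
\end{equation}

\subsubsection*{Step 2: the points $\theta_0=\theta(p)$}

Take the same $T$. For $t\in T$ and large $k$,
\[
w_{k+1}<|u|\le w_k/(12D)-w_{k+1}.
\]
So $\theta_0+u$ lies in the middle third of the same level $k$ cell as $\theta_0$, and outside all windows of higher level. Thus $V_{\theta_0+u}$ is a fixed operator $\bar V$, which acts as $V_l(\theta_0)$ on $E_l$ for $l\le k$, and as the identity for $l>k$. Since $\sqrt n\,\sigma_{k+1}\to0$, the representation \eqref{eq:rep} holds with
\[
O=U_{\theta_0}R_{\theta_0}\bar V,\qquad
M_t=\bigl(\bar V^*R_{-\theta_0}U_uR_{\theta_0}\bar V\bigr)\bigl(\bar V^*R_u\bar V\bigr).
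\]
Consider the unit vector
\[
\xi=\bar V^*v=\sum_{l\le k}\delta_lp_l+\sum_{l>k}\delta_lv_l .
\]
The operator $M_t$ rotates by $u$ from $e_0$ towards $\xi$, and then by $u$ from $e_0\cos\theta_0-\xi\sin\theta_0$ towards $e_*$. It is the identity on the orthogonal complement of $E=\mathrm{span}(e_*,e_0,\xi)$, and
\[
M_t\xi-\xi=-u\,(e_0+e_*\sin\theta_0)+O(u^2).
\]
The projection of $x$ onto $E$ has norm at most $B\sqrt n$. The vector $h=M_t^*x-x\in E$ therefore satisfies
\[
\|h\|\le B|t|,\qquad|\ip h\xi+t|\le\eps|t|,\qquad\ip hx=-\tfrac12\|h\|^2,
\]
the last because $M_t$ is orthogonal. Put $A=\ip d\xi$. Since $\zeta=x-Ze_*-d$,
\[
\ell_t=\ip h\zeta=-\tfrac12\|h\|^2-Z\ip h{e_*}-d_0\ip h{e_0}-A\ip h\xi .
\]
It follows that
\[
|\ell_t-tA|\le\eps|tA|+B\bigl(t^2+|t\,d_0|\bigr),\qquad t\in T.
\]
By \eqref{eq:d0}, Lemma \ref{lem:tame}(ii) applies. Restricting the integral in \eqref{eq:draw} to the range \eqref{eq:window} gives $A=O_P(\sqrt\lambda)$.

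We use this for $p_l=\chi_l\omega_l$ with signs $\chi_l=\pm1$. The law of $(y,\zeta)$ does not depend on the signs, and
\[
A=A'+\sum_{l\le k}\chi_lz_l,\qquad z_l=\delta_l\ip d{\omega_l},
\]
where $A'$ does not depend on them either. The bound $A=O_P(\sqrt\lambda)$ holds for every sequence of signs. By Fatou's lemma and dominated convergence it then holds for independent uniform signs. For these, the Paley-Zygmund inequality and symmetry show that $A^2\ge\frac14\sum_{l\le k}z_l^2$ with probability at least $3/32$, conditionally on $(y,\zeta)$. Consequently,
\begin{equation}\label{eq:unbiased}
\sum_{l\le k}\delta_l^2\ip d{\omega_l}^2=O_P(\lambda).
\end{equation}

\subsubsection*{Step 3: the point $\theta_0=0$}

Put $c_l=\kappa_l/(\sigma_l\sqrt n)$, which increases with $l$, and $c=c_k$. By \eqref{eq:growth},
\begin{equation}\label{eq:c}
c=\kappa_k\delta_k/\rho=D^{-4/5+o(1)},\qquad \sum_{l<k}c_lD_l\le k\,n_{k-1}/\sqrt n\to0 .
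\end{equation}
Let $T=\{1\le|t|\le6\}$. For $t\in T$ and large $k$ we have $s_l(u)=\sigma_l(1+tc_l)$ if $1\le l\le k$, because $|u|\le w_l/16$ and $|u|<\sigma_l/(2\kappa_l)$. For $l>k$ we have $s_l(u)=\sigma_l$, because $|u|>w_l$. Let $\Gamma$ multiply $E_l$ by $c_l$ for $l\le k$, and vanish on $e_0$ and the remaining blocks. Then \eqref{eq:rep} holds with $O$ the identity and $M_t\zeta=U_u(\zeta+t\Gamma\zeta)$. This gives
\[
\ell_t=tA-\tfrac12t^2\|\Gamma\zeta\|^2+aq_t,\qquad A=\sum_{l\le k}A_l,\quad A_l=c_l\ip{d_l}{\zeta_l}.
\]
Since $c_l\zeta_l=\kappa_l\delta_l\omega_l+c_l(W_l-d_l)$,
\begin{equation}\label{eq:Al}
A_l\le\kappa_l\delta_l\ip d{\omega_l}+\tfrac12c_l\bigl(\|W_l\|^2-\|d_l\|^2\bigr).
\end{equation}
Let $\xi^{(m)}=\sum_{l\le m}\kappa_l\delta_l\omega_l$. By \eqref{eq:unbiased} and the Cauchy-Schwarz inequality, $\ip d{\xi^{(m)}}=O_P(\sqrt\lambda)$ for $m=k-1$ and $m=k$. By Lemma \ref{lem:tame}(i) and \eqref{eq:d0}, the sequence
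\[
\Xi=1+|d_0|+|\ip d{\xi^{(k-1)}}|+|\ip d{\xi^{(k)}}|
\]
is therefore tame.

Summing \eqref{eq:Al} over $l\le k$ gives $\ip d{\Gamma d}\le2|A|+2\Xi+\ip W{\Gamma W}$. Moreover $\|\Gamma W\|^2\le c\ip W{\Gamma W}$, and the right side has mean $c^2D+o(1)\to0$ by \eqref{eq:c}. As $\Gamma y=\xi^{(k)}+\Gamma W$, we obtain
\[
\|\Gamma\zeta\|^2\le2\|\Gamma y\|^2+2c\ip d{\Gamma d}\le4c|A|+B\Xi .
\]
Also $|aq_t|\le B\Xi$ on $T$. Thus $|\ell_t-tA|\le\eps|A|+B\Xi$, and Lemma \ref{lem:tame}(ii) yields $\log\Pi_ye^{3|A|}=O_P(\lambda)$.

Summing \eqref{eq:Al} over $l<k$ and using \eqref{eq:c} gives $-A_k\le|A|+\Xi+\eps$. By H\"older's inequality,
\begin{equation}\label{eq:shrink}
\log\Pi_y\exp\bigl(c\|\zeta_k\|^2-c\ip{y_k}{\zeta_k}\bigr)=\log\Pi_ye^{-A_k}\le O_P(\lambda).
\end{equation}

\subsubsection*{Step 4: the contradiction}

We finish with a change of measure, of the kind used for constrained risk inequalities and for the bias-variance trade-off of sparse vectors \cite{BL,DS}. Draw $\omega$ from the product of the uniform distributions on the sets $\EE_l$, and let $\mathbb P$ be the law of $(\omega,y,\zeta)$. The bounds \eqref{eq:unbiased} and \eqref{eq:shrink} hold for every $\omega$, and hence under $\mathbb P$, as in Step 2.

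Let $\mathbb Q$ be the corresponding law when the mean $\rho\,\omega_k$ of $y_k$ is replaced by zero. Then
\[
\frac{\mathrm d\mathbb P}{\mathrm d\mathbb Q}=\exp\bigl(\rho\ip y{\omega_k}-\rho^2/2\bigr).
\]
Under $\mathbb Q$ the vector $\omega_k$ is independent of $(y,\zeta)$, and $y_k$ is standard normal and independent of the other components of $y$. The likelihood ratio of $(y,\zeta)$ alone is the average of the last display over $\omega_k$. Its variance is $(e^{\rho^2}-1)/D$, which tends to zero by \eqref{eq:rho}. So the two laws of $(y,\zeta)$ merge in total variation, and \eqref{eq:shrink} holds under $\mathbb Q$.

Apply Lemma \ref{lem:OU} with $Y=y_k$, and with $\mu$ the image under $\zeta\mapsto\zeta_k$ of the measure $\exp(\ip y{\zeta-\zeta_k}-\|\zeta\|^2/2)\dd\pi(\zeta)$. By \eqref{eq:c} we get $\Pi_y\|\zeta_k\|^2=O_P(D^{0.9+o(1)})$ under $\mathbb Q$, and hence under $\mathbb P$. On the other hand, \eqref{eq:unbiased} and \eqref{eq:rho} show that under $\mathbb P$,
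\[
\ip\zeta{\omega_k}=\rho+\ip W{\omega_k}-\ip d{\omega_k}=\rho\,(1+o_P(1)).
\]
Therefore the event
\[
F_k=\bigl\{\|\zeta_k\|^2\le D^{0.95},\ \ip\zeta{\omega_k}\ge1,\ \ip y{\omega_k}\le2\rho\bigr\}
\]
satisfies $\mathbb P(F_k)\to1$. A vector with square norm at most $D^{0.95}$ has at most $D^{0.95}$ coordinates that are at least one. By independence, $\mathbb Q(F_k)\le D^{-0.05}$. Thus
\[
\mathbb P(F_k)\le e^{3\rho^2/2}\,\mathbb Q(F_k)\le D^{0.015-0.05+o(1)}\to0 .
\]
This contradiction refutes \eqref{eq:H} and proves the theorem.\qed

\subsection{Proof of Theorem \ref{thm:upper}}

We choose the prior on $f$ that makes the marginal laws of the data for different values of $\theta$ as similar as possible. The first order condition then bounds the frequentist expectation of a Bayes factor. This use of the first order condition comes from the theory of reverse information projections \cite{Li,GHK}.

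\subsubsection*{Choice of the prior}

By Assumption \ref{ass:reg} the operators $K_\theta$ are compact and depend continuously on $\theta$. So the ball $\{\|f\|\le M\}$ is totally bounded for the semi-metric $\sup_\theta\|K_\theta(f-g)\|$. Let $g_1,g_2,\ldots$ be dense in the ball, and choose $N_n\ge n$ such that $g_1,\ldots,g_{N_n}$ is a $1/n$-net for this semi-metric. Let $\mathcal P_n$ be the compact convex set of probability vectors $\pi$ on the net with $\pi(g_i)\ge2^{-i-1}$ for all $i$. Put $m_\theta^\pi=\sum_i\pi(g_i)p_{\theta,g_i}$. We let $\pi_{f,n}$ minimise
\[
\pi\mapsto\iint\mathrm{KL}(m_\theta^\pi,m_{\theta'}^\pi)\dd\pi_\theta(\theta)\dd\pi_\theta(\theta')
\]
over $\mathcal P_n$, where $\mathrm{KL}$ is the Kullback-Leibler divergence. Write $m_\theta$ for the resulting mixture, and $\bar m=\int m_\theta\dd\pi_\theta(\theta)$.

Let $g$ be a point of the net, and choose $\nu\in\mathcal P_n$ with $\nu(g)\ge1/2$. The ratios $m_\theta^\nu/m_\theta$ are bounded above and below, so we may differentiate the criterion at $\pi_{f,n}$ in the direction of $\nu$. The derivative is nonnegative, and is the average over $(\theta,\theta')$ of
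\[
\int m_\theta^\nu\log\frac{m_\theta}{m_{\theta'}}\dd P_0^n-\mathrm{KL}(m_\theta,m_{\theta'})+1-\int m_{\theta'}^\nu\frac{m_\theta}{m_{\theta'}}\dd P_0^n .
\]
The first term is at most $\mathrm{KL}(m_\theta^\nu,m_{\theta'})$, which is $O(n)$ by joint convexity. As $m_{\theta'}^\nu\ge p_{\theta',g}/2$, it follows that, uniformly over the net,
\[
\int\mathbb E_{\theta',g}\bigl[\bar m/m_{\theta'}\bigr]\dd\pi_\theta(\theta')\lesssim n .
\]
Fix a stable pair with $\|f_0\|\le M$, and take $g$ within $1/n$ of $f_0$ in the semi-metric. Then there is a $\theta'$ with $|\theta'-\theta_0|\le1/n$ such that
\begin{equation}\label{eq:evalue}
F:=\bar m/m_{\theta'}\quad\text{satisfies}\quad\mathbb E_{\theta',g}F\lesssim n^2 .
\end{equation}
The total variation distance between $P^n_{\theta',g}$ and $P^n_{\theta_0,f_0}$ tends to zero, so statements in probability can be moved from one to the other. In particular $F=O_P(n^2)$.

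\subsubsection*{The mass of $J_n(\theta_0)$}

By Dudley's theorem and the entropy condition, $\dot W$ has a version that is a bounded linear functional on $S$ (see \cite{GN}, Sections 2.3 and 3.7). Hence the first two derivatives of $\theta\mapsto\log p_{\theta,f}$ are $O_P(n)$, uniformly in $\theta$ and $\|f\|\le M$.

The bound on the first derivative gives $m_\theta/m_{\theta_0}=e^{O_P(1)}$, uniformly in $|\theta-\theta_0|\le1/n$. In particular $1/F=O_P(n)$. The bound on the second derivative and the Cauchy-Schwarz inequality give
\[
m_{\theta_0+u}\,m_{\theta_0-u}\ge e^{-O_P(1)}m_{\theta_0}^2,\qquad|u|\le2/\sqrt n .
\]
The posterior mass of $J_n(\theta_0)$ is at least its product with the mass of the mirror image of $J_n(\theta_0)$ about $\theta_0$. By the Cauchy-Schwarz inequality again, it is thus at least a multiple of
\[
\bar m^{-2}\Bigl(\int_{1/\sqrt n}^{2/\sqrt n}\sqrt{m_{\theta_0+u}\,m_{\theta_0-u}}\dd u\Bigr)^2\ge\frac{e^{-O_P(1)}}{nF^2}.
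\]
The reciprocal of the right side is $O_P(n^5)$, which proves the first assertion.

\subsubsection*{Contraction}

Uniformly in $\theta$ and $\|f\|\le M$,
\[
\frac2n\log p_{\theta,f}=\|K_{\theta_0}f_0\|^2-\|K_\theta f-K_{\theta_0}f_0\|^2+O_P(n^{-1/2}).
\]
Each set $\{\|K_\theta f-K_{\theta_0}f_0\|<\epsilon\}$ has prior mass bounded away from zero for large $n$, so its posterior mass tends to one. By stability, the posterior is then consistent for $\theta$ and for $\dot K_{\theta_0}f$.

Let $e$ be the unit vector in the direction of $Q_{\theta_0}\dot K_{\theta_0}f_0$, and put $c=\tilde i_{\theta_0,f_0}^{1/2}/2$. Since $e\perp K_{\theta_0}H_1$,
\[
\ip e{K_\theta f}=(\theta-\theta_0)\bigl(2c+\ip e{\dot K_{\theta_0}(f-f_0)}+O(|\theta-\theta_0|)\bigr).
\]
So the posterior concentrates on the set $\mathcal G$ on which the last factor is at least $c$.

Let $s=\sqrt{\log n}$, and let $F^+$ be the value of $F$ at the shifted data $X^{(n)}+se/\sqrt n$. By the Cameron-Martin formula and \eqref{eq:evalue},
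\[
\mathbb E_{\theta',g}\bigl[F^+\exp(-s\ip{\dot W}e-s^2/2)\bigr]=\mathbb E_{\theta',g}F\lesssim n^2,
\]
and hence $F^+=O_P(n^3)$. The shift multiplies $p_{\theta,f}$ by $\exp(s\sqrt n\ip e{K_\theta f})$. As $|\theta'-\theta_0|\le1/n$, it multiplies $m_{\theta'}$ by $1+o(1)$. Therefore
\[
\int\exp\bigl(s\sqrt n\ip e{K_\theta f}\bigr)\dd\Pi_n(\theta,f\mid X^{(n)})=(1+o(1))\frac{F^+}F=O_P(n^4).
\]
On $\mathcal G\cap\{\sqrt n(\theta-\theta_0)>5s/c\}$ the integrand is at least $n^5$. The posterior mass of this set thus tends to zero. The same argument with the opposite shift treats the left tail.\qed

\end{document}
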